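\documentclass[final,authoryear,3p,times]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}

\begin{document}

\begin{frontmatter}

\title{A short proof of the two-sided approximation of smoothing probabilities for hidden Markov models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lember proved that, under the cluster assumption, the smoothing
probabilities of a hidden Markov model are exponentially close to
those given the whole two-sided sequence of observations. We derive
this theorem from one contraction inequality for the mean influence
of the endpoints of a window on its centre. The random constants in
the bound turn out to be integrable, which also shortens the proof
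that the optimal segmentation risks converge.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\noindent Let $Y=\{Y_t\}_{t\in\mathbb Z}$ be a stationary Markov
chain on a finite set $S$, with irreducible aperiodic transition
matrix $P$ and stationary distribution $\pi$. Given $Y$, the
observations $X=\{X_t\}_{t\in\mathbb Z}$ are independent, and $X_t$
has distribution $P_{Y_t}$. Each $P_i$ has a density $f_i$ with
respect to a common measure $\mu$ on an arbitrary measurable space.
The pair $(Y,X)$ is a {\it hidden Markov model} (HMM). We write
$X_a^b=(X_a,\ldots,X_b)$ and $\|p\|=\sum_{i\in S}|p(i)|$. All
intervals are intervals of integers.

Our subject is the {\it smoothing probabilities}
$\PP(Y_t\in\cdot|X_z^n)$. That they forget distant observations
exponentially fast is classical when the transition probabilities or
the densities are positive \citep{LM,CMR}. \citet[Theorem
2.1]{Lember} allowed zeros in both. Under the cluster assumption
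{\bf A}, recalled in Section \ref{sec:cluster}, he found
$\rho_o\in(0,1)$, a finite random variable $C_1$ and a finite ergodic
process $\{C'_k\}$ such that for $z\le 1\le t\le k\le n$,
\begin{equation}\label{goal}
\|\PP(Y_t\in\cdot|X_z^n)-\PP(Y_t\in\cdot|X_{-\infty}^{\infty})\|
\le C_1\rho_o^{t-1}+C'_k\rho_o^{k-t}\quad\text{a.s.}
\end{equation}
His proof expresses the conditional transition matrices through
backward variables, and bounds the Dobrushin coefficients of their
products over blocks on which the densities are uniformly controlled.
It then counts these blocks by the ergodic theorem, obtains $C_1$ from
a last exit time, and applies the resulting one-sided bound to the
time-reversed model. \citet{LS} extended this approach to pairwise
Markov models.

We prove (\ref{goal}) under the same assumption without these steps
(Theorem \ref{main}). Fix the hidden states at both ends of the window
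$[t-m,t+m]$, and let $D_{t,m}$ measure how much their choice can
affect the conditional law of $Y_t$. Widening the window by a fixed
amount reduces $\EE D_{t,m}$ by a fixed factor, and $C_1$ and $C'_k$
are simply weighted sums of the variables $D_{t,m}$. In particular,
they are integrable. One-sided forgetting is not needed for the proof,
and we recover it afterwards as Corollary \ref{oneside}.

Several ingredients are known. Contracting the oscillation over
boundary states is Markov's classical argument. It was used for HMMs
with positive transitions by \citet{BP} and by \citet{CIW}, and the
latter also average a contraction factor over the observations. Our
coefficient $\xi_t$ is a version of the uniform accessibility
coefficient of \citet[Section 4]{DMR}. Its single-state form appears
in the remark after Lemma 3.1 of \citet{LS}, who also state a bound in
terms of the distance to the nearer end of the window. For finite
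alphabets, forgetting in an averaged sense with zeros allowed was
proved by \citet{ST}. The simplification here comes from moving both
endpoints together and taking expectations after a single step.

The bound (\ref{goal}) was motivated by {\it segmentation}, that is,
the estimation of $Y_1^n$ from $X_1^n$. For a loss
$l:S\times S\to[0,\infty)$, the smallest attainable conditional risk
is
\begin{equation}\label{risk}
R(X_1^n):=\min_{s_1^n\in S^n}\frac1n\sum_{t=1}^n\EE[l(Y_t,s_t)|X_1^n].
\end{equation}
\citet[Theorem 3.1]{Lember} deduced its convergence from (\ref{goal})
with the help of Kac's return time theorem. With integrable constants
the deduction is direct, as we show in Section \ref{sec:risk}.

\section{Approximation of the smoothing probabilities}
\subsection{Preliminaries}
\noindent Give each path $y\in S^{[a,b]}$ the weight
\begin{equation}\label{weight}
w_{a,b}(y):=\pi(y_a)\prod_{v=a}^{b-1}P(y_v,y_{v+1})\prod_{v=a}^{b}f_{y_v}(X_v).
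\end{equation}
Almost surely the true path has positive weight on every interval, and
we ignore the exceptional null set. By Bayes' formula, normalizing
$w_{a,b}$ gives the conditional law $Q_{a,b}$ of $Y_a^b$ given
$X_a^b$. A {\it bridge on $[a,b]$} is any of the finitely many laws
$Q_{a,b}(\,\cdot\,|y_a=i,y_b=j)$ for which the condition has positive
probability. We use the Markov property in the following form.
\begin{itemize}
\item[(M)] Let $[a,b]\subset[z,n]$, and let $Q$ be $Q_{z,n}$ or a
bridge on $[z,n]$. Under $Q$, given $y_z^a$ and $y_b^n$, the segment
$y_a^b$ follows the bridge on $[a,b]$ from $y_a$ to $y_b$. Hence the
law of $y_a^b$ is a mixture of bridges, in which the bridge from $i$
to $j$ has coefficient $Q(y_a=i,y_b=j)$.
\end{itemize}
Indeed, since $\pi>0$, formula (\ref{weight}) shows that $Q(y)$ equals
$w_{a,b}(y_a^b)$ times a factor not involving
$y_{a+1},\ldots,y_{b-1}$.

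For $t\in\mathbb Z$ and $m\ge0$, define
$$
D_{t,m}:=\max\big\{\|Q(y_t\in\cdot)-Q'(y_t\in\cdot)\|:\ Q,Q'
\text{ are bridges on }[t-m,t+m]\big\}.
$$
This is a measurable function of $X_{t-m}^{t+m}$, the same for every
$t$, with values in $[0,2]$. By convexity, the maximum is unchanged if
$Q$ and $Q'$ range over mixtures of bridges. So (M) shows that
$D_{t,m}$ is non-increasing in $m$, and that
\begin{equation}\label{compare}
\|\PP(Y_t\in\cdot|X_z^n)-\PP(Y_t\in\cdot|X_{z'}^{n'})\|\le D_{t,m}
\quad\text{if }[t-m,t+m]\subset[z,n]\cap[z',n'].
\end{equation}
By L\'evy's martingale convergence theorem, (\ref{compare}) also holds
a.s.\ for $z'=-\infty$, $n'=\infty$.

\subsection{Cluster assumption}\label{sec:cluster}
\noindent For a non-empty $C\subset S$, let
$G_C:=\{x: f_i(x)>0\text{ for all }i\in C\}$. The set $C$ is a {\it
cluster} if $P_i(G_C)>0$ for all $i\in C$ and $P_j(G_C)=0$ for all
$j\notin C$.

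\medskip\noindent
{\bf Assumption A:} For some cluster $C$, the matrix
$M:=(P(i,j))_{i,j\in C}$ is primitive, that is, some power of $M$ has
only positive entries.

\medskip\noindent
Assume {\bf A} and fix a state $c\in C$. All large powers of $M$ are
positive and $P^r(i,j)\to\pi(j)>0$, so we can fix $r\ge1$ such that
$M^r$ is positive and $P^r(i,j)\ge\pi(j)/2$ for all $i,j\in S$. If $U$
and $V$ are bounded non-negative functions of $X_{-\infty}^a$ and
$X_{a+r}^\infty$, respectively, then
\begin{equation}\label{mix}
\EE[UV]=\sum_{i,j}\EE[U|Y_a=i]\,\pi(i)P^r(i,j)\,\EE[V|Y_{a+r}=j]
\ge\tfrac12\,\EE U\,\EE V.
\end{equation}
This also gives the well-known ergodicity of $X$: approximating an
invariant event $A$ and its complement by cylinder events far apart,
we get $0\ge\frac12\PP(A)\PP(A^c)$.

Define the following function of $X_{t-r}^{t+r}$:
$$
\xi_t:=\min\big\{Q(y_t=c):\ Q\text{ is a bridge on }[t-r,t+r]\big\}.
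$$
The cluster assumption is used only through the next statement.

\begin{proposition}\label{positive}
Assume {\bf A}. Then $\EE\xi_0>0$.
\end{proposition}
\begin{proof}
Let $G:=\{x\in G_C: f_j(x)=0\text{ for all }j\notin C\}$. Since $C$ is
a cluster, $\mu(G_C\setminus G)=0$, and so $P_i(G)>0$ for $i\in C$.
The chain stays in $C$ during $[-r,r]$ with positive probability.
Hence, with positive probability, $X_{-r},\ldots,X_r$ all lie in $G$.
On this event, a path on $[-r,r]$ has positive weight exactly when it
stays in $C$ and uses only transitions of positive probability. Every
bridge then has endpoints $i,j\in C$, and it gives positive mass to
$\{y_0=c\}$ because $M^r(i,c)M^r(c,j)>0$. Thus $\xi_0>0$ on this
event.
\end{proof}

\begin{lemma}\label{contract}
Let $\gamma:=(\EE\xi_0)^2/4$. For every $m\ge0$,
\begin{equation}\label{step}
\EE D_{0,m+3r}\le(1-\gamma)\,\EE D_{0,m}.
\end{equation}
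\end{lemma}
\begin{proof}
Put $u:=m+2r$ and $\eta:=\xi_{-u}\xi_u$, and let $Q$ be a bridge on
$[-u-r,u+r]$. Applying (M) to $[-u-r,-u+r]$ and to $[u-r,u+r]$ gives
$Q(y_{-u}=c)\ge\xi_{-u}$ and $Q(y_u=c|y_{-u})\ge\xi_u$. Therefore
$$Q(y_{-u}=y_u=c)\ge\eta.$$
By (M) again, the law of $y_{-u}^u$ under $Q$ can be written as
$\eta B+(1-\eta)\widetilde Q$, where $B$ is the bridge on $[-u,u]$
from $c$ to $c$, and $\widetilde Q$ is a mixture of bridges on
$[-u,u]$. (If $\eta=0$, the first term is omitted.) The term $\eta B$
is the same for every $Q$, so it cancels when two such laws are
subtracted. Hence
$$
D_{0,m+3r}\le(1-\eta)D_{0,u}\le(1-\eta)D_{0,m}
=D_{0,m}-\xi_{-u}D_{0,m}\xi_u.
$$
The factors $\xi_{-u}$, $D_{0,m}$ and $\xi_u$ depend on the
observations in $[-m-3r,-m-r]$, $[-m,m]$ and $[m+r,m+3r]$,
respectively. Two applications of (\ref{mix}) give
$\EE[\xi_{-u}D_{0,m}\xi_u]\ge\gamma\,\EE D_{0,m}$, and (\ref{step})
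follows.
\end{proof}

\begin{theorem}\label{main}
Assume {\bf A}. There are a constant $\rho\in(0,1)$ and non-negative,
integrable, stationary ergodic processes $\{C_a\}_{a\in\mathbb Z}$ and
$\{C'_k\}_{k\in\mathbb Z}$ such that, almost surely, for all
$z\le a\le t\le k\le n$,
\begin{equation}\label{bound}
\|\PP(Y_t\in\cdot|X_z^n)-\PP(Y_t\in\cdot|X_{-\infty}^{\infty})\|
\le C_a\rho^{t-a}+C'_k\rho^{k-t}.
\end{equation}
\end{theorem}
\begin{proof}
By Lemma \ref{contract} and stationarity,
$\EE D_{t,m}\le2(1-\gamma)^{\lfloor m/(3r)\rfloor}$, and $\gamma>0$ by
Proposition \ref{positive}. Choose $\rho$ with
$(1-\gamma)^{1/(3r)}<\rho<1$ and set
$$
C_a:=\sum_{m\ge0}\rho^{-m}D_{a+m,m},\qquad
C'_k:=\sum_{m\ge0}\rho^{-m}D_{k-m,m}.
$$
Both series have finite expectation. Each process is obtained by
applying a fixed measurable function to the shifts of $X$, so it is
stationary and ergodic. By (\ref{compare}), the left side of
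(\ref{bound}) is at most $D_{t,m}$ with $m=\min(t-a,k-t)$. If $m=t-a$,
then $D_{t,m}=D_{a+m,m}\le C_a\rho^{t-a}$. Otherwise
$D_{t,m}=D_{k-m,m}\le C'_k\rho^{k-t}$.
\end{proof}

\noindent Taking $a=1$ proves (\ref{goal}). In \citet[Corollaries 2.1
and 2.2]{Lember}, the variable $C_1$ also serves as a constant for
one-sided forgetting. We recover this by looking at the midpoint of
$[a,t]$.

\begin{corollary}\label{oneside}
Assume {\bf A}, and put $\rho_o:=\sqrt\rho$ and
$\bar C_a:=C_a/\rho_o$. Then (\ref{bound}) holds with $\rho_o,\bar C_a$
in place of $\rho,C_a$, and almost surely, for all
$z_2\le z_1\le a\le t\le n$,
$$
\|\PP(Y_t\in\cdot|X_{z_1}^n)-\PP(Y_t\in\cdot|X_{z_2}^n)\|
\le\bar C_a\rho_o^{t-a}.
$$
\end{corollary}
\begin{proof}
The first claim holds because $\rho_o\ge\rho$ and $\bar C_a\ge C_a$.
Let $m:=\lfloor(t-a)/2\rfloor$ and $v:=a+m$. By (\ref{compare}), the
laws of $y_v$ under $Q_{z_1,n}$ and $Q_{z_2,n}$ are at distance at
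most $D_{a+m,m}\le C_a\rho^m\le\bar C_a\rho_o^{t-a}$. By
(\ref{weight}), the conditional law of $y_t$ given $y_v$ under
$Q_{z,n}$, wherever it is defined, does not depend on $z\le v$. So the
two laws of $y_t$ are the images of those of $y_v$ under one
stochastic matrix, which cannot increase their distance.
\end{proof}

\section{Convergence of risks}\label{sec:risk}
\noindent For a probability vector $p$ on $S$, let
$\varphi(p):=\min_{s\in S}\sum_il(i,s)p(i)$. With
$L:=\max_{i,s}l(i,s)$, we have $0\le\varphi\le L$ and
$|\varphi(p)-\varphi(q)|\le L\|p-q\|$. The minimum in (\ref{risk}) can
be taken term by term, so
$$
R(X_1^n)=\frac1n\sum_{t=1}^n\varphi\big(\PP(Y_t\in\cdot|X_1^n)\big).
$$
Put $Z_t:=\varphi\big(\PP(Y_t\in\cdot|X_{-\infty}^\infty)\big)$ and
$R:=\EE Z_0$.

\begin{theorem}
Assume {\bf A}. Then $R(X_1^n)\to R$ a.s.\ and in $L_1$, and
$\EE R(X_1^n)=R+O(1/n)$.
\end{theorem}
\begin{proof}
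Summing (\ref{bound}) over $t$, with $z=a=1$ and $k=n$, gives
$$
\Big|R(X_1^n)-\frac1n\sum_{t=1}^nZ_t\Big|\le\frac{L\,(C_1+C'_n)}{(1-\rho)\,n}.
$$
The right side has expectation $O(1/n)$. It also tends to zero a.s.\
by the Borel--Cantelli lemma, since
$\sum_{n\ge1}\PP(C'_n>\epsilon n)\le\EE C'_0/\epsilon<\infty$ for
every $\epsilon>0$. Finally, $\{Z_t\}$ is bounded, stationary and
ergodic, so its averages converge to $R$ a.s.\ and in $L_1$ by
Birkhoff's theorem.
\end{proof}

\end{document}
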